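# Quantized matrix factorization of correlated data: a spectral law for the gap to the Shannon limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized matrix factorization (QMF) compresses a matrix by optimizing an integer factor and coding each of its columns separately. We study how much this gains over rounding the singular value decomposition (SVD), which for Gaussian data at high resolution loses 0.254 bit per entry against the Shannon limit. We show that correlation in the data allows QMF to recover this entire loss asymptotically, with the same type of decoder. Our main result bounds the remaining gap from above and below, for every dimension and covariance, in terms of one explicit function of the eigenvalues. In particular, the smallest gap possible at condition number $\kappa$ is $\exp(-\Theta(\sqrt\kappa))$. We also prove a sharp lattice inequality, and show that QMF improves on the SVD exactly when the data are not white. In that case one cycle of regularized coordinate minimization already gives a strict gain.

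## I. Introduction

Many lossy codecs store a matrix $Y$, whose rows are for instance image patches, as a product $UV^T$ with $U$ integer. The classical choice takes $V$ from the SVD and obtains $U$ by rounding. QMF [2] instead minimizes $\|Y-UV^T\|_F^2$ over integer factors, and then passes each column to a lossless coder. Lupu, Samoila, Florea and Necoara [1] solve this problem by regularized cyclic coordinate minimization (RCCM) and report large gains over the rounded SVD. Their guarantees concern convergence to stationarity. On a finite feasible set, however, every point is stationary for the limiting subdifferential. The basic question therefore remains: how much compression can be gained by optimizing the integers?

Earlier work suggests that there is little to gain. For Gaussian data and coordinatewise quantization, the eigenbasis of the covariance is optimal [3], [4], although this can fail for other sources [5]. At high resolution its rate exceeds the Shannon limit by
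$$\Gamma_0=\tfrac12\log(\pi e/6)$$
nats per entry, that is, 0.254 bit or 1.53 dB [6]. Nonorthogonal transforms with successive rounding have the same loss [7], as does the related weight quantizer analyzed in [8]. Searching over the inputs of a predictive decoder has long been known to help in practice [9]. Good lattices remove the loss when their points are entropy coded jointly [10], and the experiments in [11] show a penalty when a factorized entropy model is used instead. To our knowledge, the sources for which separately coded coefficients suffice have not been identified.

*Contributions.* Let the rows of $Y$ have covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ scaled to have product one. Define
$$a_\pm(x)=\frac1n\sum_{j=1}^n\log(1+x\lambda_j^{\pm1}),$$
$$\delta_K=\max\Big\{x\in(0,\tfrac12]:\ \min\big(a_+(x),a_-(x)\big)\le Kx\log\tfrac1x\Big\}.$$
The maximum exists because $a_\pm(x)=O(x)$. It is small when the spectrum spreads far on both sides of its geometric mean. Let $\Gamma(\Sigma)$ be the excess rate of QMF over the Shannon limit at high resolution, defined in Section II. Our results are as follows.

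- **Spectral law** (Theorems 1 and 2). There is an absolute constant $C$ such that, for all $n$ and $\Sigma$,
$$\boxed{\ \delta_{1/400}^{\,4}\ \le\ \Gamma(\Sigma)\ \le\ C\,(\delta_{30}+1/n)^{1/8}.\ }$$
- **Coordinate minimization** (Theorems 3 and 4). We have $\Gamma(\Sigma)<\Gamma_0$ if and only if $\Sigma\ne I$. In fixed dimension, QMF approaches the best lattice quantizer as the condition number grows. For well-spread spectra, one RCCM cycle with blocks of bounded size comes within any prescribed distance of the Shannon limit.
- **Sharp orders** (Corollary 1). The best gap at condition number $\kappa$ is $\exp(-\Theta(\sqrt\kappa))$. For $\lambda_j\propto j^{-p}$, with $p$ large and $n\to\infty$, the gap is $\exp(-\Theta(e^p/p))$.

*Notations.* Logarithms are natural, and $\log_+=\max(\log,0)$. We write $H$, $h$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy. The quadratic Wasserstein distance is $\mathcal W_2$, and $\kappa=\lambda_1/\lambda_n$. For invertible $V$, the columns of $W=V^{-T}$ are $w_1,\dots,w_n$. The letter $C$ denotes absolute constants. We use Talagrand's inequality [13]: every probability measure $\nu$ on $\mathbb R^n$ satisfies
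$$\mathcal W_2(\nu,\mathcal N(0,I))^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I)).\tag{1}$$

*Content.* Section II sets up the problem and proves the spectral law. Section III treats coordinate minimization, and Section IV evaluates the bounds on model spectra.

## II. Rate–distortion analysis of quantized matrix factorization

### A. Problem formulation

For an invertible $V\in\mathbb R^{n\times n}$ and a step $\Delta>0$, we consider
$$\min_{U\in\mathbb Z^{m\times n}}\ \tfrac12\|Y-\Delta UV^T\|_F^2.\tag{2}$$
The distortion $D$ is the squared error per entry. The rate $R$ is the average of the empirical entropies of the columns of $U$. The factor $V$ is chosen to give the best tradeoff between them.

**Assumption 1.** The rows of $Y$ are independent copies of $X\sim\mathcal N(0,\Sigma)$, with $\det\Sigma=1$. For each $V$, we let $m\to\infty$ and then $\Delta\to0$.

The cost of storing $V$ vanishes in this limit. Compared with [1], we allow a scalar step and take the integer bounds wide enough to be inactive. Shannon's rate–distortion function is $\frac12\log(1/D)$ for $D\le\lambda_n$.

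To include inexact solvers, call a measurable map $q:\mathbb R^n\to\mathbb Z^n$ a *rounding rule* if $\xi-q(\xi)$ is bounded and $q(\xi+k)=q(\xi)+k$ for $k\in\mathbb Z^n$. It encodes a row as $u=q(W^TX/\Delta)$. Put
$$\mu_q(V)=\frac1n\int_{[0,1)^n}\|V(\xi-q(\xi))\|^2\,d\xi,\qquad \mu(V)=\min_q\mu_q(V).$$
The minimum is attained by the nearest-point rule of the lattice $V\mathbb Z^n$, which solves (2). The first lemma is the usual high-resolution calculation.

**Lemma 1.** *Under Assumption 1, every rounding rule satisfies*
$$R-\tfrac12\log\tfrac1D\ \longrightarrow\ \tfrac12\log\big(2\pi e\,\mu_q(V)\big)+\frac1{2n}\sum_{i=1}^n\log(w_i^T\Sigma w_i).\tag{3}$$

*Proof.* As $m\to\infty$, almost surely $D\to\frac1n\mathbb E\|X-\Delta Vu\|^2$ and $R\to\frac1n\sum_iH(u_i)$. As $\Delta\to0$, the law of $W^TX/\Delta$ modulo $\mathbb Z^n$ tends to the uniform law in total variation. Hence $D/\Delta^2\to\mu_q(V)$.

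Let $\omega$ be independent and uniform on $[0,1)^n$. The set $q^{-1}(0)$ is bounded and has volume one. So the density of $\Delta(u+\omega)$ at any point is an average of the density of $W^TX$ over points at distance $O(\Delta)$. This density and its marginals converge pointwise under Gaussian majorants. Dominated convergence gives
$$H(u_i)+\log\Delta=h(\Delta(u_i+\omega_i))\to\tfrac12\log(2\pi e\,w_i^T\Sigma w_i).\qquad\blacksquare$$

We call the limit (3) the *redundancy*. For the nearest-point rule we denote it by $\Gamma(\Sigma,V)$, and we set $\Gamma(\Sigma)=\inf_V\Gamma(\Sigma,V)$. By continuity and scale invariance, restricting $V$ to integer matrices does not change the infimum. The redundancy splits as
$$\Gamma(\Sigma,V)=\underbrace{\frac12\log\frac{2\pi e\,\mu(V)}{|\det V|^{2/n}}}_{\Gamma_1}+\underbrace{\frac1{2n}\log\frac{\prod_iw_i^T\Sigma w_i}{\det(W^T\Sigma W)}}_{\Gamma_2}.\tag{4}$$
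Here $\Gamma_1\ge0$ by the Gaussian maximum entropy bound applied to the Voronoi cell, and $\Gamma_2\ge0$ by Hadamard's inequality. The first term measures the shape of the cell. The second is the price of coding the columns separately. An orthonormal eigenbasis gives $\Gamma_1=\Gamma_0$ and $\Gamma_2=0$.

### B. Randomly rotated factorization algorithm

Every matrix $\Sigma^{1/2}O$ with $O$ orthogonal also has $\Gamma_2=0$. For white data these matrices all generate cubic lattices. For correlated data they generate lattices of different shapes, so $O$ can be used to reduce $\Gamma_1$.

> **Algorithm 1.**
> 1. Draw $O$ from the Haar measure on the orthogonal group and set $V=\Sigma^{1/2}O$.
> 2. Compute a minimizer $U$ of (2).
> 3. Entropy code each column of $U$ separately.

Step 2 is a closest vector problem for each row. Section III gives a variant that needs only subproblems of bounded dimension.

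### C. Redundancy analysis of Algorithm 1

Let $N(x)$ be the number of $k\in\mathbb Z^n$ with $\|k\|^2\le xn$, and let $v(x)$ be the volume of the same ball. We first collect standard estimates. The counting method is that of [18].

**Lemma 2.** *(i) If $\theta$ is uniform on the unit sphere, $A\succeq0$ and $\beta>0$, then*
$$\mathbb E\,e^{-n\theta^TA\theta/2}\le e^{n(\beta-1)/2}\det(\beta I+A)^{-1/2}.$$
*(ii) We have $N(x)\le(15/x)^{xn}$ for $0<x\le1$, and $N(x)\le C\sqrt n\,v(x)\exp(ne^{-x})$ for $x\ge1/4$.*

*(iii) If $\Phi\ge0$ is nonincreasing and $x_0\ge1/4$, then*
$$\sum_{\|k\|^2>x_0n}\Phi(\|k\|^2/n)\le C\sqrt n\,\exp(ne^{-x_0})\int_{\mathbb R^n}\Phi(\|y\|^2/n)\,dy.$$

*Proof.* (i) Write a standard Gaussian vector as $g=\|g\|\theta$, and put $A'=A+(\beta-1)I$. Jensen's inequality in $\|g\|^2$ gives
$$\mathbb E e^{-n\theta^TA'\theta/2}\le\mathbb Ee^{-g^TA'g/2}=\det(\beta I+A)^{-1/2}.$$

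(ii) For $s>0$ we have $N(x)\le e^{sxn}(\sum_{j\in\mathbb Z}e^{-sj^2})^n$. If $x\le1$, take $s=\log(2/x)$, for which the sum is at most $1+2x$. If $x\ge1/4$, take $s=1/(2x)$. Poisson summation bounds the sum by $\sqrt{2\pi x}\,(1+3e^{-2\pi^2x})\le\sqrt{2\pi x}\,(1+e^{-x})$, and Stirling's formula finishes the proof.

(iii) Apply (ii) to each superlevel set of $\Phi$ and integrate over the levels. ∎

Put $\delta=\max(\delta_{30},1/n)$ and $\eta=\sqrt\delta$. In the next two lemmas, $V$ is drawn by Algorithm 1 and $\delta$ is below a sufficiently small absolute constant. In particular $n$ is large and $\log n\le\eta n$. The definition of $\delta_{30}$ and the monotonicity of $a_\pm$ give
$$a_\pm(x)\ge30x\log\tfrac1x\quad(\delta<x\le\tfrac12),\qquad a_\pm(x)\ge2x\log\tfrac{15}x\quad(\delta<x\le1).\tag{5}$$

Let $\mathbb B$ be the centered ball of volume one. Its radius $r$ satisfies
$$\frac n{2\pi e}\le r^2\le\frac n4,\qquad r^2=\frac n{2\pi e}\Big(1+O\Big(\frac{\log n}n\Big)\Big).$$
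The following lemma shows that the lattice translates of $\mathbb B$ overlap little on the exponential scale.

**Lemma 3.** *Let $\varphi(y)=\mathrm{vol}(\mathbb B\cap(\mathbb B+y))$. Then $\mathbb E\sum_{k\in\mathbb Z^n}\varphi(Vk)\le e^{C\eta n}$.*

*Proof.* A nonempty intersection lies in a ball of squared radius $r^2-\|y\|^2/4$. Thus $\varphi(y)\le(1-\|y\|^2/(4r^2))_+^{n/2}$. The inequalities $1-s\le e^{-s}$ and $1-s\le\frac12e^{1-2s}$ yield
$$\varphi(y)\le e^{-\|y\|^2/2},\qquad\varphi(y)\le(e/2)^{n/2}e^{-n\|y\|^2/(4r^2)}.$$

Set $\Phi(x)=\mathbb E\varphi(\sqrt{xn}\,\Sigma^{1/2}\theta)$, so that $\mathbb E\varphi(Vk)=\Phi(\|k\|^2/n)$. The function $\Phi$ is nonincreasing, and $\int\Phi(\|y\|^2/n)\,dy=1$ because $|\det V|=1$.

Apply Lemma 2(i) to the first bound with $A=x\Sigma$ and $\beta=1$. Apply it to the second with $A=x'\Sigma$, where $x'=xn/(2r^2)\le9x$ and $(2x')^{n/2}=v(x)$. For every $\beta>0$ we obtain
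$$\Phi(x)\le e^{-na_+(x)/2},\qquad\Phi(x)\le\frac1{v(x)}\exp\Big(\frac n2\Big[\beta-a_-\Big(\frac\beta{9x}\Big)\Big]\Big).\tag{6}$$

Let $x_0=\frac12\log(1/\delta)$, and split the sum according to $x=\|k\|^2/n$.

1. The terms with $x\le\delta$ contribute at most $N(\delta)\le e^{C\eta n}$.
2. For $\delta<x\le1$, Lemma 2(ii), (5) and (6) give $N(x)\Phi(x)\le1$.
3. For $1<x\le x_0$, take $\beta=e^{-x}$. Then $\delta<\beta/(9x)\le\frac12$, so (5) gives $a_-(\beta/(9x))\ge3\beta$. Hence $N(x)\Phi(x)\le C\sqrt n$.
4. By Lemma 2(iii), the terms with $x>x_0$ contribute at most $C\sqrt n\,e^{\eta n}$.

Ranges 2 and 3 contain at most $n\log n$ values of $\|k\|^2$. Adding the contributions proves the claim. ∎

Small overlap guarantees only that the balls cover a fraction $e^{-C\eta n}$ of space. To control the distance from a typical point, we compare the uniform law with a Gaussian. Let $\nu_t$ be the law $\mathcal N(0,tI)$ reduced to the flat torus $\mathbb R^n/V\mathbb Z^n$, and let $\nu_\infty$ be the uniform law on this torus.

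**Lemma 4.** *We have $\mathbb E\,\mathcal W_2(\nu_1,\nu_\infty)\le C\sqrt n\,\eta^{1/4}$.*

*Proof.* Let $f_t$ be the density of $\nu_t$. By Jensen's inequality and Parseval's identity,
$$\mathbb E\,\mathrm{KL}(\nu_t\|\nu_\infty)\le\log\mathbb E\!\int f_t^2=\log S(t),\qquad S(t)=\sum_{k\in\mathbb Z^n}\mathbb Ee^{-4\pi^2t\|Wk\|^2}.$$
We claim that
$$\log S(t)\le Cn\min(\eta,t^{-2})\qquad(t\ge1).\tag{7}$$

By Lemma 2(iii), the terms with $\|k\|^2>n/4$ sum to at most $C\sqrt n\,e^n(4\pi t)^{-n/2}\le t^{-2}$. Since $W=\Sigma^{-1/2}O$, Lemma 2(i) bounds a term with $\|k\|^2=xn$ by $e^{-na_-(tx)/2}$. Ranges 1 and 2 of the previous proof, with $a_-$ in place of $a_+$, now give $S(t)\le e^{C\eta n}$.

Next, convexity of $s\mapsto\log(1+xe^s)$ and $\det\Sigma=1$ imply
$$a_\pm(x)\ge\log(1+x).\tag{8}$$
A term with $1\le\|k\|^2=j\le n/4$ is therefore at most
$$(1+tj/n)^{-n/2}\le(1+t/4)^{-2j}\le(16/t^2)^j.$$
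There are at most $(15n/j)^j\le(15n)^j/j!$ such terms. Thus $S(t)\le e^{240n/t^2}+t^{-2}$, which proves (7).

We now use the heat flow as in [14]. The curve $\nu_s$ is transported by the velocity field $-\frac12\nabla\log f_s$. Its relative entropy has derivative $-J(s)/2$, where $J(s)=\int\|\nabla\log f_s\|^2d\nu_s$. By the Cauchy–Schwarz inequality,
$$\mathcal W_2(\nu_t,\nu_{2t})^2\le\frac t4\int_t^{2t}J(s)\,ds\le\frac t2\,\mathrm{KL}(\nu_t\|\nu_\infty).$$
Summing the distances over $t=2^j$ and using (7) gives
$$\mathbb E\,\mathcal W_2(\nu_1,\nu_\infty)\le C\sqrt n\sum_{j\ge0}\sqrt{2^j\min(\eta,4^{-j})}\le C\sqrt n\,\eta^{1/4}.\qquad\blacksquare$$

These two lemmas give the upper half of the spectral law.

**Theorem 1.** *Under Assumption 1,*
$$\Gamma(\Sigma)\le C(\delta_{30}+1/n)^{1/8}.$$
*If $\delta_{30}+1/n$ is below an absolute constant, Algorithm 1 attains this bound with probability at least $1/2$.*

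*Proof.* Since $\Gamma(\Sigma)\le\Gamma_0$, we may assume that $\delta$ is small. By Markov's inequality, with probability at least $1/2$ both random quantities in Lemmas 3 and 4 are at most four times their bounds. Fix such a $V$, and put $\rho(y)=\mathrm{dist}(y,V\mathbb Z^n)$.

On the torus, the function $\sum_k1_{\mathbb B+Vk}$ has integral one and squared $L^2$ norm $\sum_k\varphi(Vk)$. The Cauchy–Schwarz inequality gives $\nu_\infty(\rho\le r)\ge e^{-C\eta n}$. Averaging over translations, we find $y_0$ such that a standard Gaussian $g$ satisfies
$$\mathbb P(\rho(y_0+g)\le r)\ge e^{-C\eta n}.$$

Following Marton's transport argument, apply (1) to the law of $g$ conditioned on this event. Since $\rho$ is 1-Lipschitz,
$$(\mathbb E\rho(y_0+g)^2)^{1/2}\le r+C\sqrt{\eta n}.$$
The law $\nu_\infty$ is translation invariant, so
$$\sqrt{n\mu(V)}=\|\rho\|_{L^2(\nu_\infty)}\le r+C\sqrt{\eta n}+\mathcal W_2(\nu_1,\nu_\infty)\le\sqrt{\frac n{2\pi e}}\,(1+C\eta^{1/4}).$$
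Hence $\Gamma_1\le C\delta^{1/8}$, while $\Gamma_2=0$. ∎

### D. A lower bound for every factor

We now allow any invertible $V$, with no restriction on its conditioning or column lengths. The next lemma records what small redundancy implies.

**Lemma 5.** *Suppose that $\mu(V)=1$ and $\Gamma(\Sigma,V)\le\varepsilon\le1/100$. Let $z$ be uniform on the Voronoi cell of $V\mathbb Z^n$. Put $\sigma_i^2=w_i^T\Sigma w_i$ and $D_\sigma=\mathrm{diag}(\sigma_i)$.*

*(i) The geometric mean of the $\sigma_i^2$ lies in $[1/18,1/16]$.*

*(ii) We have $h(z)\ge\frac n2\log(2\pi e)-\varepsilon n$. Moreover, $z$ can be coupled with a standard Gaussian $g$ so that $\mathbb E\|z-g\|^2\le2\varepsilon n$.*

*(iii) For $x>0$, the matrices $A_+=\sqrt x\,VD_\sigma$ and $A_-=\sqrt x\,D_\sigma^{-1}W^T$ satisfy*
$$\log\det(I+A_\pm A_\pm^T)\le na_\pm(x)+4n\sqrt\varepsilon.$$

*Proof.* By (3), the geometric mean in (i) equals $e^{2\Gamma(\Sigma,V)}/(2\pi e)$, which gives (i). Since $\mathbb E\|z\|^2=n$ and $h(z)=\log|\det V|$,
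$$\mathrm{KL}(z\,\|\,\mathcal N(0,I))=\tfrac n2\log(2\pi e)-h(z)=n\Gamma_1\le\varepsilon n.$$
Together with (1), this proves (ii).

For (iii), the matrix $Z=\Sigma^{1/2}WD_\sigma^{-1}$ has unit columns. The eigenvalues $s_j$ of $ZZ^T$ thus satisfy
$$\sum_js_j=n,\qquad\sum_j(s_j-1-\log s_j)=2n\Gamma_2\le2\varepsilon n.$$
Using $s-1-\log s\ge\frac12(1-s)_+^2$, we get
$$\sum_j\log_+s_j\le\sum_j(s_j-1)_+=\sum_j(1-s_j)_+\le2n\sqrt\varepsilon.$$
It follows that $\sum_j\log_+(1/s_j)\le2n\sqrt\varepsilon+2\varepsilon n\le4n\sqrt\varepsilon$.

The two determinants in (iii) are $\det(I+x\Sigma^{\pm1}(ZZ^T)^{\mp1})$. For positive definite $M$ and $P$, let $\bar P$ be obtained from $P$ by raising all eigenvalues below one to one. Then
$$\det(I+MP)\le\det(I+M\bar P)=\det\bar P\,\det(\bar P^{-1}+M)\le\det\bar P\,\det(I+M).$$
This proves (iii). ∎

We will also use a stable form of the maximum entropy bound. Suppose that $Q\succ0$, $\mathbb Ey'y'^T\preceq Q$ and $\mathbb E\|Q^{-1/2}(y-y')\|^2\le2\varepsilon n$. Then $\mathbb E\|Q^{-1/2}y\|^2\le n(1+\sqrt{2\varepsilon})^2$. Comparison with the density of $\mathcal N(0,Q)$ gives, for $\varepsilon\le1$,
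$$h(y)\le\tfrac n2\log(2\pi e)+\tfrac12\log\det Q+3n\sqrt\varepsilon.\tag{9}$$

**Theorem 2.** *Under Assumption 1, $\Gamma(\Sigma)\ge\delta_{1/400}^{\,4}$.*

*Proof.* Put $x=\delta_{1/400}$, $L=\log(1/x)$, $T=L/400$ and $\varepsilon=x^4$. At least one of $a_\pm(x)$ is at most $xT$. By (8), this forces $T\ge1/2$, so $x\le e^{-200}$.

Suppose that some $V$ has $\Gamma(\Sigma,V)\le\varepsilon$. Rescale it so that $\mu(V)=1$, and use the notation and coupling of Lemma 5. We derive a contradiction in each case.

*Case 1: $a_+(x)\le xT$.* Here we use that distinct Voronoi cells do not overlap. Let $b_1,\dots,b_n$ be independent symmetric integer variables with finite support and $\mathbb Eb_i^2\le x\sigma_i^2$. Take them independent of $(z,g)$. Disjointness of the cells gives
$$h(Vb+z)=\sum_iH(b_i)+h(z).$$
Apply (9) with $y=Vb+z$, $y'=Vb+g$ and $Q=I+A_+A_+^T$. Lemma 5 yields
$$\frac1n\sum_iH(b_i)\le\frac{xL}{800}+6x^2.\tag{10}$$

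We claim that for every $s>0$ there is such a variable with variance at most $s$ and entropy at least
$$\frac{xL}{36}\Big(1+\log\frac{18s}x\Big).\tag{11}$$
If $s\le\sqrt x$, assign mass $s/2$ to each of $\pm1$ and the rest to zero. The entropy is at least $s\log(1/s)\ge sL/2$. This dominates (11), because $1+\log t\le t$.

If $s>\sqrt x$, the same law with variance $\sqrt x$ has entropy at least $\sqrt xL/2$. The uniform law on the integers in $[-\sqrt s,\sqrt s]$ has entropy at least $\frac12\log_+s$. The better of the two has entropy at least
$$\tfrac14(\sqrt xL+\log_+s)\ge\tfrac{xL}{36}(2L+\log_+s),$$
which again dominates (11).

Take $s=x\sigma_i^2$ and average (11) over $i$. By Lemma 5(i), we get $\frac1n\sum_iH(b_i)\ge xL/36$. This contradicts (10).

*Case 2: $a_-(x)\le xT$.* Here we use that the Voronoi cell is a fundamental domain, so that $\xi=W^Tz\bmod\mathbb Z^n$ is uniform. We show that a weak observation of $z$ would reveal too much about $\xi$.

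Write $A=A_-$ and $Q=I+AA^T$. Let $y=Az+g'$, where $g'$ is a standard Gaussian independent of $(z,g)$. Since $\|Q^{-1/2}A\|\le1$, we can apply (9) with $y'=Ag+g'$. This gives
$$I(z;y)=h(y)-h(g')\le n(xT/2+5x^2)\le n\sqrt x.$$

Define the residual
$$\zeta=W^Tz-x^{-1/2}D_\sigma AA^TQ^{-1}y=x^{-1/2}D_\sigma Q^{-1}(Az-AA^Tg'),$$
and put $d_i=-h(\zeta_i\bmod1)\ge0$. Modulo $\mathbb Z^n$, the vector $\zeta$ differs from $\xi$ by a function of $y$. Subadditivity and conditioning therefore give
$$\sum_id_i\le-h(\xi\mid y)=I(\xi;y)\le I(z;y)\le n\sqrt x.\tag{12}$$

Let $\zeta'$ be defined as $\zeta$, with $g$ in place of $z$. It is centered Gaussian, and $\sqrt xD_\sigma^{-1}\zeta'$ has covariance $AA^TQ^{-1}$. The trace of this matrix is at most $\log\det Q\le2nxT$. Moreover,
$$\mathbb E\|\sqrt xD_\sigma^{-1}(\zeta-\zeta')\|^2=\mathbb E\|Q^{-1}A(z-g)\|^2\le2nx^4.$$
Consequently the numbers $\tau_i=\mathbb E\zeta_i'^2+x^{-1}\mathbb E(\zeta_i-\zeta_i')^2$ satisfy
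$$\frac1n\sum_i\frac{\tau_i}{\sigma_i^2}\le2T+2x^2\le3T.$$
By the arithmetic–geometric mean inequality and Lemma 5(i), their geometric mean is at most $3T/16$. Thus the numbers $\ell_i=\log(T/\tau_i)$ have average at least one.

We show that $d_i\ge x^{1/4}\ell_i$ for every $i$. This is clear if $\ell_i\le0$. If $0<\ell_i\le L$, then $\tau_i<T$ and
$$\mathbb E\cos(2\pi\zeta_i)\ge e^{-2\pi^2T}-2\pi\sqrt{xT}\ge\tfrac12x^{1/20}.$$
Pinsker's inequality then gives $d_i\ge x^{1/10}/8\ge x^{1/4}L$. If $\ell_i>L$, we use $\mathbb E\zeta_i^2\le2\tau_i$ to obtain
$$d_i\ge-h(\zeta_i)\ge\tfrac12\big(\ell_i-\log(4\pi eT)\big)\ge\ell_i/4.$$
Hence $\sum_id_i\ge nx^{1/4}$, which contradicts (12). ∎

## III. Quantized matrix factorization using coordinate minimization

Applied to (2), RCCM [1] visits blocks of columns of $U$ in turn. For block $i$ it minimizes the objective plus $M_i/2$ times the squared change of that block, where $M_i\ge0$. We start from the entrywise rounding of $YW/\Delta$. With translation-invariant tie breaking, one cycle defines a rounding rule, so Lemma 1 applies.

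We first bound what any solver can achieve. The next lemma relates a lattice to its dual, in the spirit of the transference theorems [16]. Note that $1/\|w_i\|$ is the distance from the $i$th column of $V$ to the span of all other columns. Using only the preceding columns instead gives the familiar upper bound attained by nearest-plane rounding [17].

**Lemma 6.** *Every invertible $V$ satisfies*
$$n\,\mu(V)\ \ge\ \frac1{12}\sum_{i=1}^n\frac1{\|w_i\|^2},$$
*with equality when its columns are orthogonal.*

*Proof.* For $G\succ0$, let $k(\xi)$ be the lexicographically first minimizer of $(\xi-k)^TG^{-1}(\xi-k)$ over $\mathbb Z^n$. Let $F(G)$ be the mean of this minimum for $\xi$ uniform on $[0,1)^n$, and put $y(\xi)=G^{-1}(\xi-k(\xi))$. We claim that
$$\mathbb Ey_i^2\ge\frac1{12G_{ii}^2}.\tag{13}$$

Consider the line $\xi+tGe_i/G_{ii}$, where $e_i$ is the $i$th unit vector. Along it, the cost of $k$ is
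$$(\xi-k)^TG^{-1}(\xi-k)+\big(2t(\xi_i-k_i)+t^2\big)/G_{ii}.$$
So the $i$th coordinate of the minimizer is nondecreasing in $t$, and the whole minimizer is constant while this coordinate is constant. That coordinate also stays within a bounded distance of $\xi_i+t$.

Hence $[0,\tau]$ splits into at most $\tau+c$ intervals, with $c$ depending only on $G$, on each of which $G_{ii}y_i$ is affine with slope one. An interval of length $l$ contributes at least $l^3/12$ to the integral of $(G_{ii}y_i)^2$. By convexity,
$$\frac1\tau\int_0^\tau(G_{ii}y_i)^2\,dt\ge\frac{\tau^2}{12(\tau+c)^2}.$$
Since $y$ is periodic, averaging over $\xi$ and letting $\tau\to\infty$ proves (13).

Now replace $G$ by $G+sI$. For $s$ in a compact interval and $\xi\in[0,1)^n$, all minimizers belong to one finite set. The minimum is therefore Lipschitz in $s$, with derivative $-\|y\|^2$ almost everywhere. Fubini's theorem, (13) and $F\ge0$ give
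$$F(G)\ge\sum_i\int_0^\infty\frac{ds}{12(G_{ii}+s)^2}=\sum_i\frac1{12G_{ii}}.$$
Taking $G=W^TW$ proves the inequality. For orthogonal columns the Voronoi cell is a box, and equality follows by direct integration. ∎

This identifies exactly when optimizing the integers helps.

**Theorem 3.** *Let Assumption 1 hold, and put $\omega_j=1-\lambda_{n+1-j}/\lambda_j$ for $j\le n/2$. Then*
$$\Gamma_0+\tfrac12\log\lambda_n\ \le\ \Gamma(\Sigma)\ \le\ \Gamma_0-\frac1{432n}\sum_{j\le n/2}\omega_j^3.$$
*In particular, $\Gamma(\Sigma)=\Gamma_0$ if and only if $\Sigma=I$. For an explicit $V$, the upper bound holds after one columnwise RCCM cycle with $M_j,M_{n+1-j}\le(\omega_j\Delta/12)^2$.*

*Proof.* Lemma 6 gives $\mu(V)\ge\frac1{12}\prod_i\|w_i\|^{-2/n}$. Also $w_i^T\Sigma w_i\ge\lambda_n\|w_i\|^2$. Substitution in (3) proves the lower bound.

For the upper bound, work in the eigenbasis of $\Sigma$. With $t_j=\omega_j/12$, set
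$$w_j=\sqrt{1-t_j^2}\,e_j+t_je_{n+1-j}\quad(j\le n/2),\qquad w_j=e_j\quad(j>n/2).$$
The second term of (3) is then $\frac1{2n}\sum_j\log(1-\omega_jt_j^2)$, and the distortion separates over the pairs $(j,n+1-j)$.

Fix one pair and write $t=t_j$. Its rounding errors $y_1,y_2$ are independent and uniform on $[-\frac12,\frac12]$. Its squared error, in units of $\Delta^2$, is $f/(1-t^2)$, where $f=y_1^2-2ty_1y_2+y_2^2$.

The first update lowers $f$ by $2|y_1-ty_2|-1$ whenever this number exceeds $t^2$, and it never raises $f$. Given $y_2$, the expected decrease is at least $t^2y_2^2-t^4/4$. If $|y_1|\le(1-t)/2$, the first update makes no move, and the same estimate applies to the second update with the indices exchanged. Therefore
$$\mathbb Ef_{\rm final}\le\frac16-\frac{t^2}{12}-\frac{t^2(1-t)^3}{12}+\frac{t^4}2\le(1-t^2)\Big(\frac16+\frac{t^3}3\Big),$$
where we used $t\le1/12$. Hence $\mu_q(V)\le\frac1{12}(1+\frac4n\sum_jt_j^3)$. By (3), the redundancy is at most
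$$\Gamma_0+\frac1{2n}\sum_j(4t_j^3-\omega_jt_j^2)=\Gamma_0-\frac1{432n}\sum_j\omega_j^3.\qquad\blacksquare$$

Larger blocks can recover almost all of $\Gamma_0$. Let $G_n=\inf_V\mu(V)/|\det V|^{2/n}$ be the optimal normalized second moment of a lattice. We use two published results.

- By [10], $G_n\to1/(2\pi e)$ as $n\to\infty$.
- By [15, Theorem 1.2], if $A_j\in SL_n(\mathbb R)$ leaves every compact set and $O$ is Haar distributed on $SO(n)$, then the law of $A_jO\mathbb Z^n$ converges weakly to the invariant probability measure on lattices of covolume one.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) For fixed $n\ge2$, we have $\Gamma(\Sigma)\ge\frac12\log(2\pi eG_n)$, and the difference tends to zero as $\kappa\to\infty$.*

*(ii) For all $\varepsilon>0$ and $\theta\in(0,\frac12)$ there are $n_0$ and $s$ with the following property. If $n\ge n_0$ and $\lambda_{\lceil\theta n\rceil}\ge s\lambda_{n+1-\lceil\theta n\rceil}$, then for a suitable $V$ one RCCM cycle solves (2) exactly and has redundancy at most $\varepsilon$. The cycle uses $M_i=0$ and blocks of fewer than $2n_0$ columns.*

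*Proof.* (i) The inequality follows from (4). For each $\varepsilon>0$, the lattices of covolume one with $\mu<G_n+\varepsilon$ form a nonempty open set, which has positive invariant measure. Along any sequence with $\kappa\to\infty$, the matrices $\Sigma^{1/2}$ leave every compact set. So this open set eventually contains some $\Sigma^{1/2}O\mathbb Z^n$. The factor $V=\Sigma^{1/2}O$ has $\Gamma_2=0$, which proves the limit.

(ii) Choose $n_0\ge1/\theta$ so that $\frac12\log(2\pi eG_l)\le\varepsilon/2$ for all $l\ge n_0$. Split the eigenvalues into $\lfloor n/n_0\rfloor$ groups with sizes in $[n_0,2n_0)$. Arrange that each group contains one of the $\lceil\theta n\rceil$ largest and one of the $\lceil\theta n\rceil$ smallest eigenvalues. Every group then has condition number at least $s$.

For large $s$, part (i) gives each group a factor of redundancy at most $\varepsilon$. Scale these factors to have $\mu=1$, and let $V$ be their direct sum in the eigenbasis. By (4), which is unchanged when the covariance is rescaled, its redundancy is a weighted average of theirs. Problem (2) separates over the groups, so one cycle solves it. ∎

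**Remark 1.** (i) Once the linear transform has been applied, the cycle in Theorem 4(ii) consists of $O(n)$ closest vector problems per row. Their dimension does not depend on $n$.

(ii) For $n=2$, the limit in Theorem 4(i) is attained for every $\kappa\ge3$. Let $V$ have unit columns at angle $\pi/3$, so that it generates the optimal hexagonal lattice. Covariances proportional to $V\mathrm{diag}(1,t)V^T$ have $\Gamma_2=0$, and their condition numbers cover $[3,\infty)$.

## IV. Application to model spectra for image compression

The classical coding gain of the SVD is the ratio of the arithmetic and geometric means of the eigenvalues. Under our normalization it equals $\frac1n\operatorname{tr}\Sigma$. The spectral law ties the further gain of QMF to this ratio and to its analogue for $\Sigma^{-1}$. Put
$$\gamma=\tfrac1n\min(\operatorname{tr}\Sigma,\operatorname{tr}\Sigma^{-1}).$$
Part (iv) below concerns power laws, a common model for the spectra of image patches.

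**Corollary 1.** *Let Assumption 1 hold.*

*(i) For every $\Sigma$, we have $\Gamma(\Sigma)\ge e^{-1600\gamma}\ge e^{-1600\sqrt\kappa}$.*

*(ii) Suppose that at least $\theta n$ eigenvalues are at least $s$, and at least $\theta n$ are at most $1/s$. If $s\ge s_0(\theta)$, then $\Gamma(\Sigma)\le C(e^{-\theta s/60}+1/n)^{1/8}$.*

*(iii) The infimum of $\Gamma(\Sigma)$ over all dimensions and all covariances of condition number at most $\kappa$ is $\exp(-\Theta(\sqrt\kappa))$ as $\kappa\to\infty$.*

*(iv) Let $\lambda_j\propto j^{-p}$ and $B=e^p/(p+1)$. For all sufficiently large $p$,*
$$e^{-1600B}\le\liminf_{n\to\infty}\Gamma(\Sigma)\le\limsup_{n\to\infty}\Gamma(\Sigma)\le Ce^{-B/480}.$$

*Proof.* (i) Since $\min(a_+(x),a_-(x))\le\gamma x$, we have $\delta_{1/400}\ge e^{-400\gamma}$. Apply Theorem 2, and note that $\gamma^2\le\lambda_1/\lambda_n$.

(ii) We have $a_\pm(x)\ge\theta\log(1+sx)$. This is at least $\theta sx/2$ for $x\le1/s$, at least $\theta\log2$ for $1/s\le x\le s^{-1/2}$, and at least $\frac\theta2\log s$ for larger $x$. For large $s$ it therefore exceeds $30x\log(1/x)$ on $(e^{-\theta s/60},\frac12]$. Apply Theorem 1.

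(iii) The lower bound is (i). For the upper bound, take half of the eigenvalues equal to $\sqrt\kappa$ and half equal to $1/\sqrt\kappa$. Apply (ii) and let $n\to\infty$.

(iv) The normalized eigenvalues are $((n!)^{1/n}/j)^p$. Hence $\frac1n\operatorname{tr}\Sigma^{-1}\to B$, and (i) gives the lower bound. Moreover, locally uniformly in $x>0$,
$$a_\pm(x)\to\bar a_\pm(x)=\int_0^1\log\big(1+x(et)^{\mp p}\big)\,dt.$$

Put $s=(e/2)^p$. We have $(et)^{-p}\ge s$ for $t\le\frac14$, and $(et)^p\ge s$ for $t\ge\frac12$. The argument of (ii) shows that $\bar a_\pm(x)>30x\log(1/x)$ on $(e^{-s/240},\frac12]$.

For smaller $x$ and large $p$ we have $xe^p\le1$. Thus
$$\bar a_-(x)\ge xB/2,\qquad\bar a_+(x)\ge e^{-1}x^{1/p}\log2>30x\log(1/x).$$
It follows that $\limsup_n\delta_{30}\le e^{-B/60}$, and Theorem 1 applies. ∎

**Remark 2.** (i) If $V$ has $d<n$ columns spanning the leading eigenspace, the squared error is the discarded spectral tail plus the error of a $d$-dimensional problem. All results apply to the latter, with the $d$ leading eigenvalues.

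(ii) Theorem 1 bounds the normalized second moment of $\Sigma^{1/2}O\mathbb Z^n$. The same quantity governs exact integer rounding of randomly rotated network weights with input covariance $\Sigma$, in the setting of [8].

(iii) The results concern Gaussian data at high resolution. The lower bounds cover exact solutions of (2) and all rounding rules, but not encoders that add an entropy penalty to the objective. The constants are not optimized, and they give no numerical prediction for $8\times8$ patches at the low rates tested in [1].

## V. Conclusions

We have shown that correlation lets QMF use a good quantization lattice while its integer columns remain asymptotically independent. A linear decoder with separate entropy coding can therefore approach the Shannon limit, whereas the rounded SVD always loses 0.254 bit per entry at high resolution. The functions $a_\pm$ control the remaining gap from both sides, and they determine its logarithm up to constant factors for the families in Corollary 1(iii) and (iv). Finding the sharp constants in the spectral law and extending it to low rates remain open.

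## References

[1] D. Lupu, G. T. Samoila, A. M. Florea and I. Necoara. Regularized coordinate minimization for nonconvex composite optimization with application to quantized image compression. arXiv:2609.06260, 2026.

[2] P. Ashtari, P. Behmandpoor, F. Nateghi Haredasht, J. H. Chen, P. Patrinos and S. Van Huffel. Quantization-aware matrix factorization for low bit rate image compression. arXiv:2408.12691, 2024.

[3] J. J. Y. Huang and P. M. Schultheiss. Block quantization of correlated Gaussian random variables. *IEEE Trans. Commun. Syst.*, 11, 1963.

[4] V. K. Goyal, J. Zhuang and M. Vetterli. Transform coding with backward adaptive updates. *IEEE Trans. Inf. Theory*, 46, 2000.

[5] M. Effros, H. Feng and K. Zeger. Suboptimality of the Karhunen–Loève transform for transform coding. *IEEE Trans. Inf. Theory*, 50, 2004.

[6] H. Gish and J. N. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory*, 14, 1968.

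[7] C.-C. Weng, C.-Y. Chen and P. P. Vaidyanathan. Generalized triangular decomposition in transform coding. *IEEE Trans. Signal Process.*, 58, 2010.

[8] O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.

[9] J. B. Anderson and J. B. Bodie. Tree encoding of speech. *IEEE Trans. Inf. Theory*, 21, 1975.

[10] R. Zamir and M. Feder. On lattice quantization noise. *IEEE Trans. Inf. Theory*, 42, 1996.

[11] E. Lei, H. Hassani and S. Saeedi Bidokhti. Approaching rate-distortion limits in neural compression with lattice transform coding. arXiv:2403.07320, 2024.

[12] C. A. Rogers. *Packing and Covering*. Cambridge University Press, 1964. (Source of the method of averaging over random lattices that Lemma 3 adapts.)

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[14] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

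[15] A. Eskin and C. McMullen. Mixing, counting, and equidistribution in Lie groups. *Duke Math. J.*, 71, 1993.

[16] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296, 1993.

[17] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6, 1986.

[18] J. E. Mazo and A. M. Odlyzko. Lattice points in high-dimensional spheres. *Monatsh. Math.*, 110, 1990.
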